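# Unit Roots in High Dimensional and Banded Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study banded vector autoregressions whose dimension $p$ may far exceed the sample size $n$ and whose largest root $\rho$ may approach one. For fixed bandwidth, we construct a polynomial-time test that separates models with a unit or explosive root from stationary models with stability margin of order $\log^2(np)/n$. The largest root is estimated at the scalar rate $\{(1-\rho)/n\}^{1/2}+1/n$ up to one logarithmic factor, although the individual coefficients may be estimable only at rate $n^{-1/2}$. The same construction forecasts every linear combination of the series $h$ steps ahead with relative excess risk of the optimal order $h/n$. These results hold for any known system of neighbourhoods. Sparsity alone does not suffice. With three non-zero coefficients per row and column in unknown positions, no test can resolve a margin below a constant multiple of $(\log p/n)^{1/2}$.

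## 1. Introduction

Large panels of prices, sales or climate measurements are often persistent, and a basic question about an autoregression fitted to them is whether it is stationary. For a single series of length $n$, this question can be answered with unusual precision. A unit root can be distinguished from a root at distance of order $1/n$ (Dickey & Fuller, 1979; Chan & Wei, 1987). A root $\rho$ near one can be estimated with error of order $\{(1-\rho)/n\}^{1/2}+1/n$ (Giraitis & Phillips, 2006). We ask whether this precision survives when the number of series $p$ is much larger than $n$.

Guo et al. (2016) showed that banded coefficient matrices can be estimated at rate $(\log p/n)^{1/2}$ in the spectral norm. Their theory assumes a stability margin that is free of $n$ and $p$. Even if the rate is extended to persistent processes, a perturbation argument locates the largest root only to within $(\log p/n)^{1/2}$.

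The usual route to a faster rate, through superconsistent coefficient estimators, is closed. Consider
$$
y_{i,t}=(y_{i-1,t-1}+y_{i,t-1}+y_{i+1,t-1})/3+\varepsilon_{i,t},
$$
with reflecting ends, a zero start, independent standard innovations and $p\gg n$. This model has a unit root. Yet each series has variance of order only $t^{1/2}$, differences between neighbours have bounded variance, and no coefficient can be estimated faster than $n^{-1/2}$.

In this paper we show that the largest root is superconsistent nevertheless. We give a test of $\rho\ge1$ that is valid whatever the number, location and Jordan structure of the offending roots. For fixed bandwidth, it is consistent against stationary processes whose memory is as long as a multiple of $n/\log^2(np)$. We also estimate $\rho$ at the scalar rate up to a factor $\log(np)$, and obtain rate-optimal forecasts at horizons up to order $n/\log(np)$.

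Our method estimates the $h$th power of the coefficient matrix by multiplying $h$ different, almost unbiased estimators built from interleaved subsamples. Their errors then act like a small additional innovation, instead of compounding over the $h$ steps.

We also determine what is gained by knowing the neighbours of each series. For coefficient estimation in stable models of bounded degree, the advantage over sparse methods such as the lasso (Basu & Michailidis, 2015) is at most logarithmic. Near a unit root it is polynomial. Without knowledge of the support, the margin $(\log p/n)^{1/2}$ cannot be improved by any procedure.

To our knowledge, no earlier test detects a single unit root at a nearly $1/n$ margin in a dynamically coupled system with $p\gg n$. The likelihood methods of Johansen (1991) are designed for fixed $p$. Onatski & Wang (2018), Bykhovskaya & Gorin (2022) and Liu & Wang (2026) let $p$ grow in proportion to $n$. The tests of Zhang et al. (2018) and Bykhovskaya & Gorin (2022) take all the roots to be one under the null. Zheng & Cheng (2021) analysed least squares for banded and other restricted models that may be unstable. Their bounds concern the coefficients, and their fast regime is governed by the smallest singular value of the coefficient matrix. Xu et al. (2021) gave finite-sample bounds for the spectral radius of an unstructured system, and Ing (2003) analysed multistep prediction for a single series. The sources of our technique are described in Remarks 1 and 2.

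## 2. Methodology

### 2.1 Banded vector autoregressive models and their persistence

We observe the initial values and $y_1,\dots,y_n$ from the $p$-dimensional model
$$
y_t=A_1y_{t-1}+\cdots+A_dy_{t-d}+\varepsilon_t .
$$
Let $z_t=(y_t^{\rm T},\dots,y_{t-d+1}^{\rm T})^{\rm T}$ and $J=(I_p,0)^{\rm T}$. Then
$$
z_t=Az_{t-1}+J\varepsilon_t, \tag{1}
$$
where $A$ is the companion matrix. Its spectral radius $\rho$ is the largest root.

For each $i\le p$, we assume that row $i$ of $A$ vanishes outside a known set $N_i$, with $i\in N_i$ and $|N_i|\le s$. Thus
$$
y_{i,t}=x_{i,t}^{\rm T}\beta_i+\varepsilon_{i,t},
$$
where $x_{i,t}$ consists of the entries of $z_{t-1}$ indexed by $N_i$. In the banded model, the $(i,j)$th entry of each $A_l$ vanishes for $|i-j|>k$, so $s=(2k+1)d$. Any upper bound on the true bandwidth parameter may serve as $k$. Neighbourhoods on a map or in a network are also allowed.

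Let $\mathcal F_t=\sigma(z_0,\varepsilon_1,\dots,\varepsilon_t)$. The covariance matrix of the $h$-step forecast error of $z_t$ is
$$
\Gamma_h=\sum_{l=0}^{h-1}A^lJ\,{\rm var}(\varepsilon_t)J^{\rm T}(A^l)^{\rm T}.
$$
If $\rho<1$, then $\Gamma=\Gamma_\infty$ is the stationary covariance matrix, and we measure persistence by
$$
\tau=\min\{h:\Gamma\preceq2\Gamma_h\},
$$
where $\preceq$ is the positive semidefinite order. This is the first horizon at which at least half the variance of every linear combination is unpredictable.

### 2.2 Estimating powers of the coefficient matrix

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Given tuning constants $C_0$ and $c_0$, put
$$
\nu=np,\qquad L=\log\nu,\qquad H=\lfloor c_0n/(sL)\rfloor,\qquad n_0=\lfloor n/3\rfloor .
$$
The first third of the sample is used to standardize the regressors:
$$
V_i=I+\frac1{n_0}\sum_{t=1}^{n_0}x_{i,t}x_{i,t}^{\rm T},\qquad \xi_{i,t}=V_i^{-1/2}x_{i,t}.
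$$
For a horizon $h\le H$, let $m=\lfloor n_0/h\rfloor$ and $\lambda=m/C_0$. Divide the second third into the interleaved sets
$$
\mathcal T_j=\{n_0+j,\ n_0+j+h,\ \dots,\ n_0+j+(m-1)h\},\qquad j=1,\dots,h.
$$
For each pair $(i,j)$, start from $R=I$. For $t\in\mathcal T_j$ in increasing order, compute
$$
\lambda_t=\lambda(\|R\|+1/L),\qquad v_{i,t}=\frac{R\,\xi_{i,t}}{\lambda_t+\|\xi_{i,t}\|^2},\qquad R\leftarrow R-v_{i,t}\xi_{i,t}^{\rm T}. \tag{2}
$$
Denote the final value of $R$ by $R_{ij}$, and set $\hat\beta_{ij}=V_i^{-1/2}\sum_{t\in\mathcal T_j}v_{i,t}y_{i,t}$. Then
$$
V_i^{1/2}(\hat\beta_{ij}-\beta_i)=\sum_{t\in\mathcal T_j}v_{i,t}\varepsilon_{i,t}-R_{ij}V_i^{1/2}\beta_i . \tag{3}
$$
The first term is a martingale, since $v_{i,t}$ is $\mathcal F_{t-1}$-measurable. The second is negligible on the observable event
$$
\mathcal D_h=\{{\rm tr}\,V_i\le\nu^4\ \text{ and }\ \|R_{ij}\|\le\nu^{-3}\ \text{ for all } i,j\}.
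$$
Let $\hat A^{(j)}$ be the companion matrix formed from $\hat\beta_{1j},\dots,\hat\beta_{pj}$. Our estimator of $A^h$ and the associated forecast are
$$
\hat\Psi_h=\hat A^{(h)}\cdots\hat A^{(1)},\qquad \hat y_{n+h}=J^{\rm T}\hat\Psi_hz_n. \tag{4}
$$
Both can be computed in time polynomial in $n$ and $p$.

**Remark 1.** With constant $\lambda_t$, recursion (2) is the decorrelation method of Deshpande et al. (2018). Letting $\lambda_t$ shrink with $\|R\|$ makes the bias polynomially small without adding a logarithmic factor to the variance. Products of stagewise unbiased estimators appear in claims reserving (Mack, 1993) and in policy evaluation (Xie et al., 2019), in both cases with independent trajectories. Huang et al. (2022) bound products of independent random matrices through the norms of their factors. Here the factors come from one trajectory and are dependent, and we control them through $\Gamma_h$ rather than through their norms.

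### 2.3 Testing for a unit root and estimating the largest root

We reject the hypothesis $\rho\ge1$ when
$$
\mathcal D_H\ \text{ occurs and }\ \|\hat\Psi_H\|_F\le\nu^{-3}. \tag{5}
$$
If the test does not reject, we put $\hat\rho=1$. Otherwise we compute
$$
\hat\gamma_h=-h^{-1}\log\|\hat\Psi_h\|_F
$$
for the dyadic horizons $h=1,2,4,\ldots$ not exceeding $H$. Given a small constant $\alpha>0$, let $\hat h$ be the first of these for which
$$
\hat\gamma_h+L/h\ge\alpha n/(sh^2), \tag{6}
$$
or the last one if (6) never holds. We then put $\hat\rho=\min\{1,\exp(-\hat\gamma_{\hat h})\}$.

**Remark 2.** Hsu et al. (2019) used a search over dyadic powers to estimate the spectral gap of a reversible Markov chain. They estimated each power directly from a subsampled chain. The analogous direct regression here would have of order $kh$ regressors and only $n/h$ non-overlapping transitions, which suggests a limit of $h\approx n^{1/2}$. The product in (4) avoids this limit.

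## 3. Asymptotic properties

### 3.1 Regularity conditions

The order $d$ and a constant $\kappa\ge1$ are fixed. All other features of the model may vary with $n$, subject to $sL=o(n)$.

*Condition 1.* The innovations are independent and identically distributed with mean zero, and are independent of $z_0$. Moreover, ${\rm var}(\varepsilon_t)\succeq\kappa^{-1}I$, $E\exp(u^{\rm T}\varepsilon_t)\le\exp(\kappa\|u\|^2/2)$ for all $u$, and $\sum_l\|A_l\|\le\kappa$.

*Condition 2.* We have $\rho<1$, $\|\Gamma\|\le(np)^2$, and $E\exp(u^{\rm T}z_0)\le\exp(\kappa^2u^{\rm T}\Gamma u/2)$ for all $u$.

*Condition 3.* We have $1/2\le\rho\le1$ and $\|A^t\|\le\kappa\rho^t$ for all $t\geq 0$. If $\rho<1$, then $z_0$ is as in Condition 2.

Condition 1 allows unknown contemporaneous correlation, and implies ${\rm var}(\varepsilon_t)\preceq\kappa I$. Condition 2 covers both a zero start and a stationary start. Condition 3 makes $\rho$ representative of the decay of $A^t$ at finite lags, and is needed only for estimating $\rho$. No condition requires a gap between the largest root and the others.

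We take $C_0$ sufficiently large and then $c_0$ sufficiently small, in terms of $\kappa$ and $d$ only. The letters $c$ and $C$ denote positive constants depending only on $\kappa,d,C_0,c_0$. All statements hold for sufficiently large $n$, uniformly over the models concerned.

### 3.2 Asymptotic theorems

We begin with the size and power of the test.

**Theorem 1.** *Let Condition 1 hold.*

*(i) If $\rho\ge1$, then test (5) rejects with probability at most $C/L$.*

*(ii) If Condition 2 holds and $\tau\le H/(30L)$, then it rejects with probability at least $1-C(np)^{-3}$.*

**Remark 3.** The bound on $\tau$ in (ii) is of order $n/\{s\log^2(np)\}$. The stability condition of Guo et al. (2016) gives $\|A^t\|\le C\delta^t$ with $\delta<1$ fixed. By Lemma 1 below, this inequality implies $\tau\le C/(1-\delta)$, even when $\delta$ varies with $n$. The test is therefore consistent as soon as
$$
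1-\delta\ge Cs\log^2(np)/n .
$$

Theorem 2 gives the convergence rate of $\hat\rho$.

**Theorem 2.** *Let Conditions 1 and 3 hold, and fix a sufficiently small $\alpha>0$. With probability at least $1-C\alpha-C/L$,*
$$
|\hat\rho-\rho|\le C_\alpha\log(np)\left[\Big\{\frac{s(1-\rho)}{n}\Big\}^{1/2}+\frac sn\right],
$$
*where $C_\alpha$ depends also on $\alpha$.*

**Remark 4.** For fixed $s$, Theorems 1 and 2 are optimal up to logarithmic factors. Indeed, two scalar Gaussian autoregressions started at zero, with coefficients $\rho$ and $\rho-\epsilon$, have Kullback–Leibler divergence at most $\epsilon^2n\min\{n,(1-\rho)^{-1}\}/2$. We do not claim that the powers of the logarithm are sharp.

The next result concerns forecasts of the observed trajectory itself. Let $y_{n+h\mid n}=J^{\rm T}A^hz_n$ be the optimal forecast when $A$ is known.

**Theorem 3.** *(i) Let Conditions 1 and 2 hold, with $\max(h,\tau)\le H$. There is an event $\mathcal A$ of probability at least $1-C(np)^{-3}$ such that, for every $u\in\mathbb R^p$,*
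$$
E\big[\{u^{\rm T}(\hat y_{n+h}-y_{n+h\mid n})\}^2\,1_{\mathcal A}\big]\le C\,\frac{sh}{n}\,{\rm var}(u^{\rm T}y_{n+h}\mid\mathcal F_n).
$$

*(ii) Let $d=1$, $y_0=0$, $\varepsilon_t\sim N(0,I)$, $1\le k<p$, $s=2k+1$ and $h\le H/2$. For any forecast $\tilde y$ of the first series, there is a matrix $A$ with bandwidth parameter $k$, $\|A\|\le1-1/(4h)$ and $\tau\le2h$, under which*
$$
{\rm pr}\Big\{(\tilde y-y_{1,n+h\mid n})^2\ge c\,\frac{sh}{n}\,{\rm var}(y_{1,n+h}\mid\mathcal F_n)\Big\}\ge\frac12 .
$$

The risk bound in (i) involves neither $p$ nor $\tau$. It applies to aggregates of all $p$ series as well as to individual components.

## 4. Sparse models with unknown neighbourhoods

We now suppose that the coefficient matrix is known only to be sparse. Let $\mathcal S$ be the set of $p\times p$ matrices with at most three non-zero entries in each row and each column. Define
$$
\mathcal S(r)=\{A\in\mathcal S:\ \|A\|=\rho=r\}.
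$$

**Theorem 4.** *Let $d=1$, $y_0=0$, $\varepsilon_t\sim N(0,I)$ and $n^{100}\le p\le\exp(n^{1/100})$. There is an absolute constant $c_*>0$ such that, with $\epsilon=(c_*\log p/n)^{1/2}$, every sequence of tests $\varphi_n\in[0,1]$ satisfies*
$$
\sup_{A\in\mathcal S(1)}E_A(\varphi_n)+\sup_{A\in\mathcal S(1-\epsilon)}E_A(1-\varphi_n)\ge1-o(1).
$$

These models satisfy Conditions 1 and 3 with $\kappa=1$. If neighbourhoods of size four containing the support were supplied, Theorem 1 would separate the hypotheses at $\epsilon\asymp\log^2p/n$. Hence, up to logarithms, certifying a stability margin $\epsilon$ takes $\epsilon^{-1}$ observations when the neighbours are known, and at least $\epsilon^{-2}$ when they are not.

**Remark 5.** The exponents in the range of $p$ have not been optimized. The matrices in the proof are not permutations of narrowly banded matrices. Whether Theorem 1 extends to a narrow band under an unknown ordering, the situation in Remark 2 of Guo et al. (2016), is left open.

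## Supplementary Material

Sections A.1–A.4 prove Theorems 1–4. Section A.5 proves Proposition 1 below, on which all the upper bounds rest. Section A.6 contains the technical lemmas.

For a $pd\times pd$ matrix $S$, let $S[i]$ be the principal submatrix indexed by $N_i$. Lemma 2 shows that the event
$$
\mathcal G=\{V_i\succeq c\,\Gamma_{2H}[i]\ \text{ for every } i \text{ with } {\rm tr}\,V_i\le\nu^4\}
$$
has probability at least $1-\nu^{-3}$. Put $\mathcal E_h=\mathcal D_h\cap\mathcal G$. Under Conditions 1 and 2 with $\tau\le H$, Lemmas 2 and 5 give ${\rm pr}(\mathcal E_h)\ge1-C\nu^{-3}$. Finally, define
$$
\Gamma_q^{(r)}=\sum_{0\le l<q}r^{-2l}A^l\Gamma_1(A^l)^{\rm T}.
$$

**Proposition 1.** *Under Condition 1 there is a constant $C_1$ with the following property. Let $h\le H$, $1\le q\le\infty$ and $r\ge1/2$. If $\Gamma^{(r)}_{q+h}\preceq\theta\,\Gamma_{2H}$ and $\eta=C_1\theta sh/n\le1$, then*
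$$
E\big\{(\hat\Psi_h-A^h)\,\Gamma_q^{(r)}\,(\hat\Psi_h-A^h)^{\rm T}1_{\mathcal E_h}\big\}\preceq3\eta\,r^{2h}\,\Gamma_h^{(r)} .
$$

### A.1 Proof of Theorem 1

(i) For later use, we prove the bound whenever $\rho^H\ge e^{-M}$ for a fixed $M$, with $C$ depending on $M$.

Let $u^*$ be a unit left eigenvector of $A$, possibly complex, for an eigenvalue of modulus $\rho$. Then
$$
\|u^*A^H\Gamma_H^{1/2}\|=\rho^H\|u^*\Gamma_H^{1/2}\|.
$$
Apply Proposition 1 with $r=\theta=1$ and $q=h=H$, so that $\eta\le C/L$. By Markov's inequality,
$$
\|u^*\hat\Psi_H\Gamma_H^{1/2}\|\ge\tfrac12\rho^H\|u^*\Gamma_H^{1/2}\| \tag{A.1}
$$
holds on $\mathcal E_H$, outside a set of probability at most $12\eta\rho^{-2H}\le C/L$.

Lemma 1 gives $\Gamma_H\succeq cI$. On $\mathcal E_H$, since $i\in N_i$, we also have
$$
\|\Gamma_H\|\le{\rm tr}\,\Gamma_H\le d\sum_{i\le p}(\Gamma_H)_{ii}\le Cp\nu^4 .
$$
Thus (A.1) implies $\|\hat\Psi_H\|\ge c\nu^{-5/2}>\nu^{-3}$, and the test does not reject. Rejection requires $\mathcal D_H$, so its probability is at most $C/L+{\rm pr}(\mathcal G^c)$.

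(ii) Choose $r$ with $r^{2\tau}=2/3$, and put $Q=\Gamma_\infty^{(r)}$. Grouping the lags into blocks of length $\tau$ and using Lemma 1(iii), we obtain
$$
cI\preceq Q\preceq\sum_{l\ge0}(3/2)^{l+1}2^{-l}\,\Gamma=6\Gamma\preceq12\Gamma_{2H}.
$$
Proposition 1 therefore applies with $q=\infty$ and $\theta=12$. Since $A^HQ(A^H)^{\rm T}\preceq r^{2H}Q$, it gives
$$
E(\|\hat\Psi_H\|_F^2\,1_{\mathcal E_H})\le Cr^{2H}{\rm tr}\,Q\le C(2/3)^{30L}\nu^3\le C\nu^{-9}.
$$
Markov's inequality and the bound ${\rm pr}(\mathcal E_H^c)\le C\nu^{-3}$ complete the proof. ∎

### A.2 Proof of Theorem 2

Let $\gamma=-\log\rho$, so that $1-\rho\le\gamma\le2(1-\rho)$. By Condition 3 and Lemma 1(ii), there is a constant $M\geq1$ such that $\tau\le M/\gamma$ whenever $\gamma>0$.

We first deal with the preliminary test. If $\gamma H\le30ML$, the value $\hat\rho=1$ is accurate enough, because
$$
\gamma\le(30ML\gamma/H)^{1/2}\le CL(s\gamma/n)^{1/2}.
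$$
If $\gamma H\le M$, this value is returned with probability at least $1-C/L$, by Section A.1. If $\gamma H>M$, then $\tau\le H$ and $\|\Gamma\|\le Cn$, so Condition 2 holds. If moreover $\gamma H>30ML$, the test rejects with probability at least $1-C\nu^{-3}$. It remains to analyse the dyadic search when $\gamma H>M$.

Fix $h\le H$, and put $r=\rho e^{1/h}$ and $Q=\Gamma_\infty^{(r)}$. Then $cI\preceq Q\preceq ChI$. To compare $Q$ with $\Gamma$, fix a vector $u$, and let $g_l=\|u^{\rm T}A^l\|^2$ and $l_0=\lceil1/\gamma\rceil$. For $l\ge l_0$, we average the inequality $g_l\le\kappa^2\rho^{2(l-l')}g_{l'}$ over $l'<l_0$. With Lemma 1(ii), this gives
$$
g_l\le C\gamma\rho^{2l}\,u^{\rm T}\Gamma u .
$$
For $l<l_0$ we have $r^{-2l}\le e^2$. Hence $Q\preceq C(1+\gamma h)\Gamma$, and Proposition 1 applies with
$$
\eta_h=C(1+\gamma h)sh/n,
$$
provided that $\eta_h\le1$.

Now let $u^*$ be the eigenvector of Section A.1. We have $c\le u^*\Gamma_du\le d\,u^*\Gamma_1u$, and so
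$$
u^*Qu=u^*\Gamma_1u\sum_{l\geq0}e^{-2l/h}\ge ch .
$$
By Proposition 1 and Markov's inequality, the following hold on $\mathcal E_h$ outside a set of probability $C\eta_h$:
$$
\|u^*\hat\Psi_hQ^{1/2}\|\ge\tfrac12\rho^h\|u^*Q^{1/2}\|,\qquad \|\hat\Psi_h-A^h\|_F\le(ph)^{1/2}\rho^h .
$$
They imply $c\rho^h\le\|\hat\Psi_h\|_F\le\nu\rho^h$, that is,
$$
\gamma-L/h\le\hat\gamma_h\le\gamma+C/h. \tag{A.2}
$$

Let $h_*$ be the first dyadic horizon with $\gamma\ge\alpha n/(sh^2)$, or the last horizon if there is none. Then $s\gamma h_*^2\le4\alpha n$. The sum of $\eta_h$ over dyadic $h\le h_*$ is therefore at most $C(\alpha+1/L)<1$. Thus (A.2) holds for all these $h$ with probability at least $1-C\alpha-C/L$.

On that event $\hat h\le h_*$. Either $\hat h\ge H/2$, or (6) and (A.2) give $\gamma+2L/\hat h\ge\alpha n/(s\hat h^2)$. In both cases
$$
1/\hat h\le C_\alpha\{(s\gamma/n)^{1/2}+sL/n\}.
$$
Put $\hat\gamma=\max(\hat\gamma_{\hat h},0)$. Then $\hat\gamma-\gamma\le C/\hat h$. Since $\min(\gamma,sL^2/n)\le L(s\gamma/n)^{1/2}$, we also have
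$$
\gamma-\hat\gamma\le\min(\gamma,L/\hat h)\le C_\alpha L(s\gamma/n)^{1/2}.
$$
The theorem follows from $|\hat\rho-\rho|\le|\hat\gamma-\gamma|$. ∎

### A.3 Proof of Theorem 3

(i) Both $\hat\Psi_h$ and $\mathcal E_h$ are $\mathcal F_{2n_0}$-measurable. Let $l=n-2n_0\ge n/3$ and $w=A^lz_{2n_0}$. Since $E(z_tz_t^{\rm T})\preceq\kappa^2\Gamma$, Lemma 1(iii) gives
$$
E(w^{\rm T}\Gamma^{-1}w)\le\kappa^2pd\,2^{-\lfloor l/\tau\rfloor}\le\nu^{-3}
$$
when $c_0$ is small. Take $\mathcal A=\mathcal E_h\cap\{w^{\rm T}\Gamma^{-1}w\le1\}$. On $\mathcal A$,
$$
E(z_nz_n^{\rm T}\mid\mathcal F_{2n_0})=ww^{\rm T}+\Gamma_l\preceq2\Gamma .
$$
Proposition 1, with $r=1$, $q=\infty$ and $\theta=2$, now bounds the risk by $C(sh/n)\,u^{\rm T}J^{\rm T}\Gamma_hJu$, as required.

(ii) Let $a=1-1/(2h)$ and $A=aI+e_1\vartheta^{\rm T}$. Here $\vartheta$ is supported on coordinates $2,\dots,k+1$ and has prior distribution $N\{0,(nh)^{-1}I_k\}$. Let $x_t$ denote those coordinates of $y_t$. They are independent scalar autoregressions whose law is free of $\vartheta$, and
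$$
y_{1,n+h\mid n}=a^hy_{1,n}+ha^{h-1}\vartheta^{\rm T}x_n .
$$
The posterior of $\vartheta$ is normal with precision $nhI+\sum_{t<n}x_tx_t^{\rm T}$. By Lemma 3, this is at most $CnhI$ with probability tending to one. Also $\|x_n\|^2\ge ckh$ with probability at least $0.95$.

On these two events, the posterior variance of $y_{1,n+h\mid n}$ is at least $ckh^2/n$. Any forecast therefore has squared error at least $c'kh^2/n$ with probability at least $3/4$, averaged over the prior.

Finally, $\|\vartheta\|\le1/(4h)$ with prior probability at least $1-16kh/n$, which tends to one. For such $\vartheta$ we have $\|A\|\le1-1/(4h)$. Hence ${\rm var}(y_{1,n+h}\mid\mathcal F_n)\le h$, and $\Gamma-\Gamma_{2h}\preceq\|A\|^{4h}\Gamma\preceq\Gamma/2$. One such $\vartheta$ has the stated property. ∎

### A.4 Proof of Theorem 4

We use the truncated second moment method. The unit root will be spread over many small groups of series, none of which is visibly affected.

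*Construction.* Choose $M=2^\ell\in[n^{3/4},2n^{3/4})$. Let $B_0$ be the $M\times M$ de Bruijn matrix, whose row $i$ has entries $1/2$ in columns $2i$ and $2i+1$ modulo $M$. It is doubly stochastic. The rows of $B_0^t$ have norm $2^{-t/2}$ for $t\le\ell$, and every entry of $B_0^\ell$ equals $1/M$.

Arrange the coordinates in $T=4n$ cyclically ordered layers. Each layer contains $D=\lfloor p/(TM)\rfloor$ cells of $M$ coordinates. Let $B$ act as $B_0$ on every cell and as zero on any leftover coordinates. Put $A_0=(1-\epsilon)B\in\mathcal S(1-\epsilon)$.

Let $D_1=\lceil p^{1/4}\rceil$. Independently in each layer $l$, let $S_l$ be the union of $D_1$ cells chosen uniformly without replacement. Given these sets, choose independent uniform bijections $\pi_l:S_l\to S_{l-1}$. Write $\vartheta$ for the sets and bijections together. Let $\Pi$ have ones in the positions $(i,\pi_l(i))$ and zeros elsewhere, and put
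$$
A_\vartheta=A_0+\epsilon\Pi .
$$
The restriction $W$ of $A_\vartheta$ to $S=\bigcup_lS_l$ is doubly stochastic and is decoupled from the other coordinates. Thus $A_\vartheta\in\mathcal S(1)$.

Let $P_0$ and $P_\vartheta$ be the corresponding laws, and let $\Lambda_\vartheta=dP_\vartheta/dP_0$. Put $Y_i=(y_{i,0},\dots,y_{i,n-1})^{\rm T}$ and
$$
Q_l=|S_l|^{-2}\sum_{i,j\in S_l}\exp(4\epsilon^2Y_i^{\rm T}Y_j),\qquad G_\vartheta=\{\max_lQ_l\le1+1/M\}.
$$
Let $\bar\Lambda$ be the average of $\Lambda_\vartheta1_{G_\vartheta}$ over $\vartheta$. We shall show that
$$
E_0\bar\Lambda\to1,\qquad E_0\bar\Lambda^2\le1+o(1). \tag{A.3}
$$
It follows that $\bar\Lambda$, and hence the average of $\Lambda_\vartheta$, tends to one in $L_1(P_0)$. The total variation distance between $P_0$ and the mixture of the $P_\vartheta$ then tends to zero, which proves the theorem.

*First moment.* The probability that some $\pi_l$ maps three coordinates of one cell into a common cell is at most $TM^3/D_1\to0$. Fix $\vartheta$ for which this does not happen, and restrict all matrices to $S$. Then every entry of $B^\ell\Pi B^\ell$ is at most $2/M^2$.

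Let $a_t$ be the largest norm of a row of $W^t$. It is non-increasing in $t$. The matrix $W^t$ is the expectation of a random product of $t$ factors, each equal to $\Pi$ with probability $\epsilon$ and to $B$ otherwise. Thus $a_t\le2^{-t/2}+t\epsilon$ for $t\le\ell$. Since $\ell\epsilon\le M^{-1/2}$, we obtain
$$
a_t\le2^{-t/2}+2M^{-1/2}\qquad(t\ge0).
$$
Any product containing $B^\ell\Pi B^\ell$ has entries at most $2/M^2$, and so has row norms at most $2^{1/2}/M$. Each stretch of $2\ell+1$ factors forms this pattern with probability at least $\epsilon/2\ge n^{-1/2}/2$. Hence $a_t\le3/M$ for $t\ge Cn^{1/2}\log^2n$. Together these bounds give, with absolute constants,
$$
\sum_{t<n}a_t^2\le C,\qquad\sum_{t<n}a_t^{4/3}\le C\log^2n .
$$

Let $K_{ij}=E(Y_iY_j^{\rm T})$ under $P_\vartheta$, for $i,j\in S$. Its entries at lag $b\ge0$, in either direction, are bounded by $\sum_{t<n-b}a_ta_{t+b}$. Young's convolution inequality gives
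$$
\|K_{ij}\|_F^2\le n\Big(\sum_{t<n}a_t^{4/3}\Big)^3\le Cn\log^6n .
$$
Therefore ${\rm var}(Y_i^{\rm T}Y_j)={\rm tr}(K_{ii}K_{jj})+{\rm tr}(K_{ij}^2)\le Cn\log^6n$. For $x\geq1$, a Gaussian quadratic form deviates from its mean by more than $Cx$ standard deviations with probability at most $2e^{-x}$. So, with probability tending to one,
$$
\max_{i,j\in S}|Y_i^{\rm T}Y_j-{\rm tr}\,K_{ij}|\le Cn^{1/2}\log^4p. \tag{A.4}
$$

We have $0\le{\rm tr}\,K_{ij}\le Cn$. Since $W$ is doubly stochastic, $\sum_j{\rm tr}\,K_{ij}\le n^2$. Call a pair exceptional if ${\rm tr}\,K_{ij}>1$. Each $i$ has at most $n^2$ exceptional partners.

Write $X_{ij}=4\epsilon^2Y_i^{\rm T}Y_j$, and suppose that (A.4) holds. Exceptional pairs satisfy $|X_{ij}|\le Cc_*\log p\le(\log p)/10$ if $c_*$ is small. All other pairs satisfy $X_{ij}^2\le Cn^{-1}\log^{10}p=o(1/M)$. We bound $e^x-1-x$ by $e^{|x|}$ for the former and by $x^2$ for the latter. This yields
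$$
Q_l-1\le4\epsilon^2\|\bar Y_l\|^2+o(1/M)+n^2p^{1/10}/|S_l|,
$$
where $\bar Y_l$ is the average of $Y_i$ over $S_l$. Now $|S_l|\ge p^{1/4}$, $p\geq n^{100}$ and $E\|\bar Y_l\|^2\le n^2/|S_l|$. Markov's inequality and a union bound over the layers give $P_\vartheta(G_\vartheta)\to1$, uniformly over the $\vartheta$ considered. This proves the first part of (A.3).

*Second moment.* Let $\vartheta'$ be an independent copy of $\vartheta$, and let $P_{\vartheta,\vartheta'}$ be the law under $A_0+\epsilon\Pi+\epsilon\Pi'$. Expanding the Gaussian likelihoods gives
$$
\Lambda_\vartheta\Lambda_{\vartheta'}\,dP_0=\exp\Big(\sum_lZ_l\Big)\,dP_{\vartheta,\vartheta'},\qquad Z_l=\epsilon^2\sum_{i\in S_l\cap S_l'}Y_{\pi_l(i)}^{\rm T}Y_{\pi_l'(i)} .
$$
Let $\chi_l$ be the indicator of $\max(Q_{l-1},Q'_{l-1})\le1+1/M$. Then $E_0\bar\Lambda^2=E\prod_le^{Z_l}\chi_l$, where the expectation is over $\vartheta$, $\vartheta'$ and the independent innovations generating $P_{\vartheta,\vartheta'}$.

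Condition on all the sets $S_l$ and $S_l'$, and let $m_l$ be the number of cells they share in layer $l$. Split the cycle into two arcs of $2n$ layers. Up to time $n$, the pair $(\pi_l,\pi_l')$ affects only the data in layers $l,\dots,l+n$. It therefore affects neither the data in layer $l-1$ nor the factors that precede $l$ in its arc. We may thus integrate out the bijections one layer at a time, from the end of the arc backwards.

We use the permanent inequality of Carlen et al. (2006). It states that, for a uniform bijection $\pi$ between finite sets and non-negative functions $f_i$,
$$
E\prod_if_i\{\pi(i)\}\le\prod_i({\rm ave}\,f_i^2)^{1/2},
$$
where the average is over the range of $\pi$. Apply it first to $\pi_l'$ and then to $\pi_l$, with $f_i=1$ for $i\notin S_l\cap S_l'$. The expectation of $e^{2Z_l}$ over these two bijections is then at most
$$
\Big\{\mathop{\rm ave}_{i\in S_{l-1},\,j\in S'_{l-1}}\exp(4\epsilon^2Y_i^{\rm T}Y_j)\Big\}^{m_lM/2}.
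$$
The exponential kernel is positive semidefinite, so the average is at most $(Q_{l-1}Q'_{l-1})^{1/2}$. When $\chi_l=1$, the display is therefore at most $e^{m_l/2}$.

The Cauchy–Schwarz inequality between the two arcs now gives $E_0\bar\Lambda^2\le E\exp(\sum_lm_l/4)$. The $m_l$ are independent hypergeometric variables, with $E\binom{m_l}{j}\le(D_1^2/D)^j/j!$. Hence
$$
E_0\bar\Lambda^2\le\exp(2TD_1^2/D)\to1 .
$$
This proves (A.3). ∎

### A.5 Proof of Proposition 1

Condition on $\mathcal F_{n_0}$. We may assume that $V_i\succeq c\Gamma_{2H}[i]$ for all $i$, since otherwise $\mathcal E_h$ does not occur. On $\mathcal D_h$, the bias terms in (3) satisfy
$$
\lambda\sum_{i,j}\|R_{ij}V_i^{1/2}\beta_i\|^2\le\lambda ph\,\kappa^2\nu^{-2}\le1 .
$$
For any $u$, the vector $u^{\rm T}(\hat\Psi_h-A^h)(\Gamma_q^{(r)})^{1/2}$ is an affine function of each factor $\hat A^{(j)}$ separately. By Lemma 6, at the cost of a factor 3 we may replace $\hat A^{(j)}$ by $A+G_j$. Here the $G_j$ are independent and have independent rows. For $i\le p$, row $i$ is supported on $N_i$ and has law $N\{0,(1+\kappa)\lambda^{-1}V_i^{-1}\}$. The other rows vanish.

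Let $0\preceq S\preceq\Gamma_{q+h}^{(r)}$. The matrix $E(G_jSG_j^{\rm T})$ is diagonal, and its non-zero entries are
$$
(1+\kappa)\lambda^{-1}{\rm tr}(V_i^{-1}S[i])\le C\theta sh/n,\qquad i\le p .
$$
Since $JJ^{\rm T}\preceq\kappa\Gamma_1$ and $r\ge1/2$, a suitable choice of $C_1$ gives
$$
E(G_jSG_j^{\rm T})\preceq\eta r^2\,\Gamma_1 . \tag{A.5}
$$
Put $\Psi_j=(A+G_j)\cdots(A+G_1)$ and $S_j=r^{-2j}E(\Psi_j\Gamma_q^{(r)}\Psi_j^{\rm T})$. Then
$$
S_{j+1}=r^{-2}AS_jA^{\rm T}+r^{-2}E(G_{j+1}S_jG_{j+1}^{\rm T}).
$$
By (A.5), the bound $\eta\le1$ and induction on $j\le h$,
$$
S_j\preceq r^{-2j}A^j\Gamma_q^{(r)}(A^j)^{\rm T}+\eta\,\Gamma_j^{(r)}\preceq\Gamma_{q+j}^{(r)} .
$$
As $E\Psi_h=A^h$, the centred second moment is
$$
r^{2h}S_h-A^h\Gamma_q^{(r)}(A^h)^{\rm T}\preceq\eta r^{2h}\Gamma_h^{(r)}. \qquad ∎
$$

### A.6 Six technical lemmas and their proofs

Condition 1 is assumed throughout this section, and the constants $c$ and $C$ here do not depend on $C_0$ or $c_0$.

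**Lemma 1.** *(i) $\Gamma_d\succeq cI$.*

*(ii) If $\rho<1$ and $P=\sum_{l\geq0}A^l(A^l)^{\rm T}$, then $cP\preceq\Gamma\preceq\kappa P$ and $\Gamma-\Gamma_t\preceq C\|A^t\|^2\,\Gamma$.*

*(iii) If $\rho<1$, then $A^t\Gamma(A^t)^{\rm T}\preceq2^{-\lfloor t/\tau\rfloor}\Gamma$.*

*Proof.* When $z_0=0$, the vector $(\varepsilon_1,\dots,\varepsilon_d)$ is an invertible linear function of $z_d$, of norm at most $1+\kappa$. This gives (i).

It follows that $d\,\Gamma\succeq\sum_lA^l\Gamma_d(A^l)^{\rm T}\succeq cP$, while $\Gamma\preceq\kappa P$ is immediate. Next, $\Gamma-\Gamma_t=A^t\Gamma(A^t)^{\rm T}$. Also $A^tP(A^t)^{\rm T}\preceq\|A^t\|^2P$, because $\|u^{\rm T}A^{l+t}\|\le\|u^{\rm T}A^l\|\,\|A^t\|$. This proves (ii).

For (iii), iterate the inequalities $A^\tau\Gamma(A^\tau)^{\rm T}\preceq\Gamma/2$ and $A\Gamma A^{\rm T}\preceq\Gamma$. ∎

**Lemma 2.** *For any $\mathcal F_t$-measurable vector $u$ and any $l\geq1$,*
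$$
{\rm pr}\{(u^{\rm T}z_{t+l})^2\ge u^{\rm T}\Gamma_lu/2\mid\mathcal F_t\}\ge c. \tag{A.6}
$$
*Moreover, ${\rm pr}(\mathcal G)\ge1-\nu^{-3}$.*

*Proof.* Given $\mathcal F_t$, the variable $u^{\rm T}z_{t+l}$ has variance $\sigma^2=u^{\rm T}\Gamma_lu$. By Condition 1, its fourth central moment is at most $C\sigma^4$. The Paley–Zygmund inequality gives (A.6), whatever the conditional mean.

Fix $i$ and a vector $u$ with $u^{\rm T}\Gamma_{2H}[i]u=1$. The set $\{1,\dots,n_0\}$ contains at least $csL/c_0$ consecutive blocks of length $4H$. In each block, consider the proportion of times in its second half at which $(u^{\rm T}x_{i,t})^2\ge1/2$. By (A.6), its conditional mean given the past of the block is at least $c$. The Azuma–Hoeffding inequality gives $u^{\rm T}V_iu\ge c$, except with probability $\exp(-csL/c_0)$.

If ${\rm tr}\,V_i\le\nu^4$, then $V_i\preceq C\nu^4\Gamma_{2H}[i]$ by Lemma 1(i). It therefore suffices to have this lower bound on a $c\nu^{-2}$-net of the unit sphere of the norm defined by $\Gamma_{2H}[i]$. There is such a net with at most $(C\nu^2)^s$ points. A union bound over the net and over $i$ completes the proof when $c_0$ is small. ∎

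**Lemma 3.** *Let Condition 2 hold, and let $\mathcal T$ be an arithmetic progression of $m'$ times with spacing $g$. For each $i$, with probability at least $1-\nu^{-5}$,*
$$
\sum_{t\in\mathcal T}x_{i,t}x_{i,t}^{\rm T}\preceq C\{m'+\lceil\tau/g\rceil(s+L)\}\,\Gamma[i].
$$

*Proof.* Fix $u$ with $u^{\rm T}\Gamma[i]u=1$, and let $Z=(u^{\rm T}x_{i,t})_{t\in\mathcal T}$. Conditions 1 and 2 give $E\exp(a^{\rm T}Z)\le\exp(a^{\rm T}Sa/2)$, where $S$ is $\kappa^2$ times the covariance matrix of $Z$ under stationarity. We have ${\rm tr}\,S=\kappa^2m'$. Bounding row sums by Lemma 1(iii) gives $\|S\|\le C\lceil\tau/g\rceil$.

Let $\theta=1/(4\|S\|)$. Integrating over $a\sim N(0,2\theta I)$ gives
$$
E\exp(\theta\|Z\|^2)\le\det(I-2\theta S)^{-1/2}\le\exp(2\theta\,{\rm tr}\,S).
$$
Hence $\|Z\|^2\le2\,{\rm tr}\,S+4x\|S\|$ with probability at least $1-e^{-x}$. Take $x=2s+5L$, and apply a union bound over a $1/2$-net of at most $5^s$ vectors $u$. ∎

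**Lemma 4.** *For all $i$ and $j$, $\sum_{t\in\mathcal T_j}v_{i,t}v_{i,t}^{\rm T}\preceq\lambda^{-1}I$.*

*Proof.* We drop the index $i$. Fix a unit vector $a$, and put $\omega_t=a^{\rm T}v_t$. Let $\phi$ and $\phi'$ be the values of $R^{\rm T}a$ before and after the update at time $t$. From (2),
$$
\phi'=\phi-\omega_t\xi_t,\qquad\xi_t^{\rm T}\phi'=\lambda_t\omega_t,\qquad\|\phi\|^2-\|\phi'\|^2=(2\lambda_t+\|\xi_t\|^2)\,\omega_t^2. \tag{A.7}
$$
Since $\lambda_t\ge\lambda\|\phi\|$, the last identity gives $\lambda\omega_t^2\le\|\phi\|-\|\phi'\|$. Summing over $t$ yields $\lambda\sum_t\omega_t^2\le1$. ∎

**Lemma 5.** *Under Condition 2 with $\max(h,\tau)\le H$, we have ${\rm pr}(\mathcal D_h)\ge1-C\nu^{-3}$.*

*Proof.* Let $b=\lceil\tau/h\rceil$. Then $bh\le2H$ and $m/b\ge sL/(8c_0)$. By Lemmas 1–3, with probability at least $1-C\nu^{-3}$, we have for all $i$ and $j$
$$
{\rm tr}\,V_i\le\nu^4,\qquad c\,\Gamma[i]\preceq V_i\preceq C\,\Gamma[i],\qquad\sum_{t\in\mathcal T_j}\|\xi_{i,t}\|^2\le Csm. \tag{A.8}
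$$
Fix $(i,j)$ and drop these indices. Divide $\mathcal T_j$ into $N=\lfloor m/(2b)\rfloor$ epochs of $2b$ consecutive elements, followed by a remainder. By (A.7), no update increases $\|R^{\rm T}a\|$ for any $a$. In particular, $\lambda_t$ is non-increasing.

Call an epoch light if $X=\sum\|\xi_t\|^2\le\lambda/L$, the sum being over the epoch. On (A.8), at most $CC_0sL\le CC_0c_0N$ epochs are not light.

Consider a light epoch. Let $\phi=R^{\rm T}a$ and $\lambda_*$ be the values of $R^{\rm T}a$ and $\lambda_t$ at its start. By (A.7) and the Cauchy–Schwarz inequality,
$$
|\xi_t^{\rm T}\phi|\le\lambda_t|\omega_t|+\|\xi_t\|\Big(X\sum\omega_l^2\Big)^{1/2}.
$$
Since $X\le\lambda_t\le\lambda_*$, it follows that
$$
\sum(\xi_t^{\rm T}\phi)^2\le4\sum\lambda_t^2\omega_t^2\le4\lambda_*\sum\lambda_t\omega_t^2 .
$$
Thus the epoch reduces $\|\phi\|^2$ by at least $\sum(\xi_t^{\rm T}\phi)^2/(2\lambda_*)$.

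Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^s$ points, and put
$$
U=\Big(\sum_{a\in\mathcal N}\|R^{\rm T}a\|^{2s}\Big)^{1/(2s)}.
$$
Then $\|R\|\le2U$, and initially $U\le5^{1/2}$. For any epoch, let $I(a)$ be the proportion of times in its second half at which $(\xi_t^{\rm T}\phi)^2\ge c_1\|\phi\|^2$. Let $\bar I$ be the average of $I(a)$ over $\mathcal N$, with weights proportional to $\|R^{\rm T}a\|^{2s}$ at the start of the epoch.

The second half begins at least $\tau$ time units after that start. Hence, on the $\mathcal F_{n_0}$-measurable event $V_i\preceq C\Gamma[i]$, (A.6) shows that $\bar I$ has conditional mean at least $c$, for a small constant $c_1\le1$. By the Azuma–Hoeffding inequality, the sum of $\bar I$ over all epochs is at least $cN$, except with probability $e^{-cN}\le\nu^{-5}$. When $C_0c_0$ is small, the sum over light epochs is then at least $cN/2$.

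We have $sb/\lambda_*\le8C_0c_0\le1$. So a light epoch multiplies $\|R^{\rm T}a\|^{2s}$ by at most $1-c_1sbI(a)/(4\lambda_*)$. It therefore reduces $\log U$ by at least $c_1b\bar I/(8\lambda_*)$. Since $\lambda_*\le2\lambda(U+1/L)$, it reduces
$$
\psi=U+L^{-1}\log U
$$
by at least $c_1b\bar I/(32\lambda)$.

The total reduction of $\psi$ is thus at least $cbN/\lambda\ge cC_0$, which exceeds 7 when $C_0$ is large. Initially $\psi\le3$, so finally $U\le\nu^{-4}$ and $\|R_{ij}\|\le\nu^{-3}$. A union bound over the $ph\le\nu$ pairs $(i,j)$ completes the proof. ∎

**Lemma 6.** *Let $F(D_1,\dots,D_h)$ be a vector-valued function that is affine in each $D_j=(D_{1j},\dots,D_{pj})$ separately, with $\mathcal F_{n_0}$-measurable coefficients. Let $M$ have blocks $M_{ij}=\sum_{t\in\mathcal T_j}v_{i,t}\varepsilon_{i,t}$. Let $B$ be any random array with $\lambda\|B\|^2\le1$ on an event $\mathcal E$, the norm being Euclidean. Then*
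$$
E\{\|F(M+B)\|^21_{\mathcal E}\mid\mathcal F_{n_0}\}\le3\,E\{\|F(G)\|^2\mid\mathcal F_{n_0}\},
$$
*where $G\sim N\{0,(1+\kappa)\lambda^{-1}I\}$ is independent of the data.*

*Proof.* We argue conditionally on $\mathcal F_{n_0}$. Let $G'\sim N(0,\lambda^{-1}I)$ and $f(D)=E\|F(D+G')\|^2$. Since $F$ is affine in each argument, $F(D+B)=EF(D+B+G')$ for fixed $D$ and $B$. The density of $B+G'$ with respect to $G'$ has second moment $\exp(\lambda\|B\|^2)$. The Cauchy–Schwarz inequality gives
$$
\|F(D+B)\|^2\le\exp(\lambda\|B\|^2)f(D).
$$
It is therefore enough to prove that $Ef(M)\le E\|F(G)\|^2$. We use a Lindeberg replacement in chronological order.

Let $M(t)$ be the part of $M$ accumulated up to time $t$. Let $G(t)$ be a centred Gaussian array with independent blocks, where block $(i,j)$ has covariance
$$
\kappa\Big(\lambda^{-1}I-\sum_{l\in\mathcal T_j,\ l\le t}v_{i,l}v_{i,l}^{\rm T}\Big).
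$$
This matrix is $\mathcal F_{t-1}$-measurable for $t>n_0$, and it is positive semidefinite by Lemma 4. Let $\Phi_t$ be the expectation of $f\{M(t)+G(t)\}$ over $G(t)$ alone.

Suppose that $t\in\mathcal T_j$. For $e\in\mathbb R^p$, let $g(e)$ be the value that $\Phi_t$ would take if $\varepsilon_t$ were equal to $e$. The sets $\mathcal T_1,\dots,\mathcal T_h$ are disjoint, so $e$ enters only the $j$th argument of $F$. Hence $g$ is a convex quadratic function with $\mathcal F_{t-1}$-measurable coefficients.

By construction, $\Phi_{t-1}$ is the expectation of $g(e)$ for $e\sim N(0,\kappa I)$. Since $\varepsilon_t$ is centred with covariance at most $\kappa I$, we obtain $E(\Phi_t\mid\mathcal F_{t-1})\le\Phi_{t-1}$.

Initially, $\Phi_{n_0}=E\|F(G)\|^2$. The final value of $\Phi_t$ is at least $f(M)$, by Jensen's inequality applied to one argument at a time. This proves the lemma. ∎
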